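# A SHORT PROOF OF ROOT-$n$ CONSISTENCY FOR STRUCTURE ADAPTIVE DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

Hristache, Juditsky, Polzehl and Spokoiny showed that an iterated average derivative estimator recovers an index space of dimension at most 3 at the rate $n^{-1/2}$. We give a short, self-contained proof for the same estimator under the same assumptions. The recursion for the errors of successive steps is replaced by the invariance of one fixed ball, the smoothing weights are compared only on average, and the principal component step is settled by one inequality. The resulting bounds are slightly sharper than the original ones.

*Key words and phrases.* Multi-index model, index space, structural adaptation, local linear smoothing.

## 1. Introduction

Consider observations from the multi-index model
$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=g_0(Tx),\qquad i=1,\dots,n. \tag{1.1}$$
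The design points $X_i\in[-1,1]^d$ are nonrandom, $T$ is an unknown $m\times d$ matrix with orthonormal rows, $m<d$ is given, and the link $g_0$ is unknown. The object of interest is the *index space* $\mathcal I=\operatorname{Im}T^\top$.

The structure adaptive method estimates $\nabla f$ by local linear fits, uses the result to reshape the smoothing windows, and repeats. It was introduced for $m=1$ by Hristache, Juditsky and Spokoiny [(2001); henceforth HJS]. Hristache, Juditsky, Polzehl and Spokoiny [(2001); henceforth HJPS] extended it to several indices. Their main result, Theorem 5.1, together with its version for projectors, Theorem 5.2, gives root-$n$ consistency with explicit constants for $m\le3$. The difficulty is that all steps use the same observations, so the windows depend on the noise that they average.

HJPS first derive a Gaussian expansion of the estimator with a remainder of order $n^{-2/3}\log n$, their Theorem 5.3. Their route to the main result uses a one-step proposition and eleven lemmas, and five of its ingredients are quoted from HJS. Dalalyan, Juditsky and Spokoiny (2008) analyze a variant that admits many test functions and $m\le4$, with a logarithmic loss and one more condition on the design. Other gradient methods are studied by Xia (2007), Yuan, Xu, Kpotufe and Hsu (2023) and, with sample splitting in a manifold model, Wu and Maggioni (2026). These results concern different estimators, and we know of no second proof of the theorem of HJPS.

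Here the theorem is deduced directly from four short lemmas, without the second-order expansion. Beyond elementary facts, only the Eckart–Young theorem is quoted.

Several ingredients are inherited. The rescaled coordinates, the bias bound, the matrix identity in Lemma A.3, the tail bound (A.5) and the idea of bounding the noise uniformly over window shapes come from HJS and HJPS. The net argument in Lemma A.2 is standard. Lemma A.4 is an anisotropic counterpart of a known projection bound; see Luo, Han and Zhang (2021), Theorem 2.

Section 2 explains the three simplifications. Section 3 recalls the estimator, Section 4 states the results, and Section 5 comments on them. Appendix A contains the proof of the main theorem. Appendix B adds two facts on the design, one of which recovers the Gaussian expansion as well.

## 2. Basic ideas

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm.

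### 2.1. The target matrix

Given test functions $\psi=(\psi_1,\dots,\psi_L)^\top$, put
$$B^*=\frac1n\sum_{i=1}^n\nabla f(X_i)\,\psi(X_i)^\top .$$
The columns of $B^*$ lie in $\mathcal I$. As in HJPS, they are assumed to span it. Let $\lambda_m$ be the smallest positive eigenvalue of $B^*B^{*\top}$, and let $\Pi^*$ be the orthogonal projector onto $\mathcal I$.

For a $d\times L$ matrix $B$, put $R(B)=(BO_m)^\top$, where the columns of $O_m$ are orthonormal eigenvectors of $B^\top B$ for its $m$ largest eigenvalues. The *effective dimension reduction* (e.d.r.) matrix is $R^*=R(B^*)$. It satisfies
$$R^{*\top}R^*=B^*B^{*\top},\qquad f(x)=g(R^*x) \tag{2.1}$$
for a suitable function $g$ on $\mathbb R^m$.

### 2.2. Three simplifications

At step $k$, a random matrix $U_k$ describes the shape of the window in use relative to the window one would choose knowing $B^*$. The two agree when $U_k=I$.

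*One fixed ball is invariant.* HJPS bound the error of step $k$ in terms of the error of step $k-1$, and follow the resulting recursion along a chain of events. It is enough to know that $U_k$ lies in a fixed ball around $I$. A crude error bound then gives $\|U_{k+1}-I\|=o(1)$, uniformly in $k$. Nothing but membership in the ball passes from one step to the next.

*Continuity on average is enough.* To get the leading constant, the last noise term has to be identified only up to $o(n^{-1/2})$. For this we need not bound the derivative in $U$ of each coefficient of the noise, as HJPS do. The coefficients are bounded, and the sum of their increments is controlled directly by the design assumption. The inequality $\sum_jc_j^2\le(\max_jc_j)\sum_jc_j$ for $c_j\ge0$ does the rest.

*The loss bounds itself.* Let $\tau$ be the final error in the norm adapted to the last window, and let $\rho$ be the shape parameter of that window. The loss $x$ of the principal component step satisfies $x\le2\tau+x\tau/\rho$, and $\tau/\rho\to0$. This inequality takes the place of Lemmas B.2–B.5 of HJPS.

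## 3. Estimation procedure

We study the basic procedure of HJPS, Sections 3.1 and 3.3, to which their theorems refer. Let
$$h_k=h_1a_h^{k-1},\qquad \rho_k=\rho_1a_\rho^{k-1},\qquad 0<a_\rho<1<a_h,$$
and let $k(n)$ be the last index with $\rho_k\ge\rho_{\min}$. Write $X_{ij}=X_j-X_i$. Starting from $\widehat B_0=0$, perform the following for $k=1,\dots,k(n)$.

1. Set $S_k=(I+\rho_k^{-2}\widehat B_{k-1}\widehat B_{k-1}^\top)^{1/2}$.
2. For each $i$, let $\widehat F_k(X_i)$ be the slope $b$ in the pair $(a,b)\in\mathbb R\times\mathbb R^d$ that minimizes
$$\sum_{j=1}^n(Y_j-a-b^\top X_{ij})^2\,K\big(|S_kX_{ij}|^2/h_k^2\big).$$
3. Set $\widehat B_k=n^{-1}\sum_i\widehat F_k(X_i)\psi(X_i)^\top$.

The output consists of $\widehat B=\widehat B_{k(n)}$, the matrix $\widehat R_m=R(\widehat B)$, and the orthogonal projector $\widehat P_m$ onto $\operatorname{Im}\widehat R_m^\top$. The minimizers in Step 2 are unique on the event used in the proofs.

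## 4. Main results

### 4.1. Assumptions

The assumptions and their numbering follow HJPS.

**Assumption 1** (Kernel). $K$ is nonincreasing and continuously differentiable on $[0,\infty)$, $K(0)=1$, and $K=0$ on $[1,\infty)$.

**Assumption 2** (Errors). The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, $\sigma>0$.

**Assumption 3** (Link function). The function $g$ in (2.1) satisfies $|g(v)-g(u)-(v-u)^\top\nabla g(u)|\le C_g|v-u|^2$ for all $u,v$.

**Assumption 4** (Parameters). We have $\rho_1=1$, $\rho_{\min}=n^{-1/3}$, $h_1=C_0n^{-1/(4\vee d)}$ with $C_0\ge1$, and $a_h^da_\rho^m\ge1$. The last bandwidth satisfies $1\le h_{k(n)}\le h_{\max}$.

The ideal windows are given by $S_1^*=I$ and $S_k^*=(I+\rho_k^{-2}B^*B^{*\top})^{1/2}$ for $k\ge2$. For a symmetric matrix $U$, and with the index $k$ suppressed, put
$$Z_{ij}=h_k^{-1}S_k^*X_{ij},\qquad \zeta_{ij}=\binom{1}{Z_{ij}},$$
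$$K_{ij}(U)=K(Z_{ij}^\top UZ_{ij}),\qquad K'_{ij}(U)=K'(Z_{ij}^\top UZ_{ij}),$$
$$N_i(U)=\sum_jK_{ij}(U),\qquad V_i(U)=\sum_j\zeta_{ij}\zeta_{ij}^\top K_{ij}(U).$$

**Assumption 5** (Design). There are constants $C_V,C_K,C_{K'}$ and $\alpha>0$ with the following property. For all $k\le k(n)$ and all $U$ in the ball $\mathcal U=\{U=U^\top:\|U-I\|\le\alpha\}$, the matrices $V_i(U)$ are invertible and
$$\max_iN_i(U)\|V_i(U)^{-1}\|\le C_V,\qquad \max_j\sum_i\frac{K_{ij}(U)}{N_i(U)}\le C_K,\qquad \max_j\sum_i\frac{|K'_{ij}(U)|}{N_i(U)}\le C_{K'} .$$

Decreasing $\alpha$ if necessary, we take $\alpha\le1/2$.

**Remark 4.1.** Two conventions of HJPS have been written out. First, their bandwidth runs from $h_1$ to $h_{\max}\ge1$, and their Section A.2 uses $h_{k(n)}\ge1$. Second, their Proposition 5.1 applies Assumption 5 to the spherical windows of the first step, which amounts to $S_1^*=I$. Section B.2 shows that our results also hold if $S_1^*$ is defined by the formula for $k\ge2$.

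Set
$$\bar\psi=\max_{i,\ell}|\psi_\ell(X_i)|,\qquad H_1=\sqrt2\,\sigma C_VC_K\bar\psi\sqrt L .$$
As $n$ grows, $f,d,L,K,\sigma,a_\rho,C_0,h_{\max}$ and the constants of Assumptions 3 and 5 stay fixed, and $\bar\psi$ stays bounded. Hence $H_1$ and $\|B^*\|$ are bounded and $k(n)=O(\log n)$. The letter $C$ denotes constants that depend only on these fixed quantities and bounds. The threshold implied by "large $n$" has the same dependence; in particular it does not depend on $k$ or $z$.

### 4.2. Loss of information

**Theorem 4.1.** *Let $m\le3$ and let Assumptions 1–5 hold. There is a sequence $\varkappa_n\to0$ such that, for large $n$ and every $z\ge1$, the inequalities*
$$\|\widehat R_m(I-\Pi^*)\|_2\le\frac{zH_1}{\sqrt{n(1-\varkappa_n)}},\qquad \|R^*(I-\widehat P_m)\|_2\le\frac{2zH_1}{\sqrt{n(1-\varkappa_n)}}$$
*hold together with probability at least $1-ze^{-(z^2-1)/2}-1/n$.*

This contains Theorem 5.1 of HJPS. There the first bound has the leading term $2zH_1/\sqrt n$, both bounds carry an additional term of order $n^{-2/3}\log n$, and $3k(n)/n$ stands in place of $1/n$.

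### 4.3. Estimation of the index space

The next statement contains their Theorem 5.2.

**Theorem 4.2.** *Under the same conditions, and with the same probability,*
$$\|\Pi^*-\widehat P_m\|_2\le\frac{2\sqrt2\,\lambda_m^{-1/2}zH_1}{\sqrt{n(1-\varkappa_n)}} .$$

### 4.4. Estimation of the matrix $B^*$

The expansion in Theorem 5.3 of HJPS is not needed for the results above. It follows from the same proof with one more lemma.

**Theorem 4.3.** *Under the same conditions there is a centered Gaussian $d\times L$ matrix $\xi^*$ with $\mathbf E\|\xi^*\|_2^2\le H_1^2$ such that, for large $n$,*
$$\mathbf P\Big(\big\|(S^*_{k(n)})^{-1}(\widehat B-B^*)-n^{-1/2}\xi^*\big\|_2>Cn^{-2/3}\log n\Big)\le\frac1n .$$

The constant here has the dependence described in Section 4.1. This includes $K$, $\alpha$ and the tuning constants, which HJPS do not list.

## 5. Conclusions and outlook

Root-$n$ consistency requires little of the intermediate estimates. They must keep the windows in the range covered by the design assumption, and make the last window asymptotically ideal. Their exact accuracy affects only the second-order term.

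The conditions $m\le3$ and $a_h^da_\rho^m\ge1$ are not invoked in the proofs. Their role is to make Assumption 5 attainable: for a regular design, a window of the last step contains about $n^{1-m/3}$ points. We have not treated the modified estimator of HJPS, Section 3.2, or a number of test functions that grows with $n$.

## APPENDIX A

**Proof of the main theorem.** The relative shape of the window and the rescaled error at step $k$ are
$$U_k=(S_k^*)^{-1}S_k^2(S_k^*)^{-1},\qquad \Delta_k=(S_k^*)^{-1}(\widehat B_k-B^*).$$

### A.1. One step

Let $J:\mathbb R^{d+1}\to\mathbb R^d$ delete the first coordinate. For nonrandom $U,U'\in\mathcal U$ define
$$w_{ij}(U)=V_i(U)^{-1}\zeta_{ij}K_{ij}(U),\qquad \xi_k(U)=\frac1{\sqrt n}\sum_j\Big(\sum_iJw_{ij}(U)\psi(X_i)^\top\Big)\varepsilon_j,$$
$$D_k(U,U')=\big(\mathbf E\|\xi_k(U)-\xi_k(U')\|_2^2\big)^{1/2}.$$

**Lemma A.1.** (i) *If $U_k\in\mathcal U$, then*
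$$\Big\|\Delta_k-\frac{\xi_k(U_k)}{h_k\sqrt n}\Big\|_2\le CH_1h_k\rho_k^2 .$$

(ii) *We have $\mathbf E\|\xi_k(I)\|_2^2\le H_1^2$, and $D_k(U,U')\le CH_1\|U-U'\|^{1/2}$ for $U,U'\in\mathcal U$.*

**Proof.** Every $U\in\mathcal U$ satisfies $U\succeq I/2$, so $K_{ij}(U)$ and $K'_{ij}(U)$ vanish unless $|Z_{ij}|^2\le2$. Thus $|w_{ij}|\le\sqrt3\,C_VK_{ij}/N_i$, and
$$\sum_j|w_{ij}(U)|\le\sqrt3\,C_V,\qquad \sum_i|w_{ij}(U)|\le\sqrt3\,C_VC_K. \tag{A.1}$$
For $U=I$ only points with $|Z_{ij}|\le1$ contribute, and $\sqrt3$ may be replaced by $\sqrt2$. Note also that $|\psi(X_i)|\le\bar\psi\sqrt L\le CH_1$.

(i) Step 2 is the regression of $Y_j$ on $\zeta_{ij}$ with weights $K_{ij}(U_k)$. In these coordinates the slope $b$ becomes $h_k(S_k^*)^{-1}b$. Least squares reproduces affine functions, so
$$h_k(S_k^*)^{-1}\big(\widehat F_k(X_i)-\nabla f(X_i)\big)=\sum_jJw_{ij}(U_k)(\varepsilon_j+r_{ij}), \tag{A.2}$$
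where $r_{ij}=f(X_j)-f(X_i)-X_{ij}^\top\nabla f(X_i)$.

We have $B^*B^{*\top}\preceq C\rho_k^2(S_k^*)^2$, with $C=1$ if $k\ge2$. By (2.1) and Assumption 3,
$$|r_{ij}|\le C_g|B^{*\top}X_{ij}|^2\le Ch_k^2\rho_k^2\qquad\text{whenever } w_{ij}(U_k)\ne0 .$$
Multiply (A.2) on the right by $\psi(X_i)^\top/(nh_k)$, sum over $i$, and apply the first bound in (A.1).

(ii) By the second bound in (A.1), the coefficient of $\varepsilon_j$ in $\xi_k(I)$ has Frobenius norm at most $H_1/(\sigma\sqrt n)$. This proves the first claim. In the same way,
$$D_k(U,U')^2\le\frac{CH_1^2}{n}\sum_jc_j^2,\qquad c_j=\sum_i|w_{ij}(U)-w_{ij}(U')|, \tag{A.3}$$
and $\max_jc_j\le C$. It remains to show that $\sum_jc_j\le Cn\delta$, where $\delta=\|U-U'\|$.

Let a dot denote the derivative along the segment $U+t(U'-U)$, $0\le t\le1$, which lies in $\mathcal U$. Then $|\dot K_{ij}|\le2\delta|K'_{ij}|$ and $\|\dot V_i\|\le6\delta\sum_j|K'_{ij}|$. Differentiating $V_iw_{ij}=\zeta_{ij}K_{ij}$ gives $\dot w_{ij}=V_i^{-1}(\zeta_{ij}\dot K_{ij}-\dot V_iw_{ij})$, whence
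$$|\dot w_{ij}|\le6C_V\delta\Big(\frac{|K'_{ij}|}{N_i}+q_i|w_{ij}|\Big),\qquad q_i=\sum_j\frac{|K'_{ij}|}{N_i}. \tag{A.4}$$
Exchanging the order of summation in Assumption 5 shows that $\sum_iq_i\le nC_{K'}$. By (A.1), therefore, $\sum_{i,j}|\dot w_{ij}|\le C\delta\sum_iq_i\le Cn\delta$. Integrate over $t$. $\square$

### A.2. One event for all steps

A centered Gaussian vector $\gamma$ satisfies
$$\mathbf P\big(|\gamma|>z(\mathbf E|\gamma|^2)^{1/2}\big)\le ze^{-(z^2-1)/2},\qquad z\ge1. \tag{A.5}$$
Indeed, we may assume $\mathbf E|\gamma|^2=1$. Then $|\gamma|^2$ is a convex combination of $\chi_1^2$ variables, so $\mathbf Ee^{s|\gamma|^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$ by Jensen's inequality. Apply Markov's inequality with $2s=1-z^{-2}$.

Put $z_n=4d\sqrt{\log n}$.

**Lemma A.2.** *For large $n$ there is an event $\mathcal A$ with $\mathbf P(\mathcal A)\ge1-1/n$ on which, for all $k\le k(n)$ and all $U\in\mathcal U$,*
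$$\|\xi_k(I)\|_2\le z_nH_1,\qquad \|\xi_k(U)-\xi_k(I)\|_2\le z_n\big(D_k(U,I)+CH_1/n\big).$$

**Proof.** By comparison of volumes, $\mathcal U$ contains an $n^{-3}$-net, for the operator norm, with at most $(1+n^3)^{d^2}$ points. Apply (A.5) with $z=z_n$ to the vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, to every $\xi_k(I)$, and to every $\xi_k(U')-\xi_k(I)$ with $U'$ in the net. For large $n$ these are at most $n^{3d^2+1}$ vectors, and each bound fails with probability at most $2z_nn^{-8d^2}$. So the event $\mathcal A$ that none fails has probability at least $1-1/n$.

Given $U\in\mathcal U$, let $U'$ be a nearest point of the net. On $\mathcal A$, the Cauchy–Schwarz inequality gives
$$\|\xi_k(U)-\xi_k(U')\|_2\le D_k(U,U')\,|\varepsilon|/\sigma\le z_n\sqrt n\,D_k(U,U').$$
By the triangle inequality for $\|\cdot\|_2$ and for $D_k$,
$$\|\xi_k(U)-\xi_k(I)\|_2\le z_nD_k(U,I)+z_n(1+\sqrt n)D_k(U,U').$$
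Finally, $D_k(U,U')\le CH_1n^{-3/2}$ by Lemma A.1(ii). $\square$

### A.3. The iteration

Put $\eta_n=n^{-1/(4\vee d)}+z_nn^{-1/6}$.

**Lemma A.3.** *For large $n$, on $\mathcal A$ and for all $k\le k(n)$,*
$$\|U_k-I\|\le C\eta_n\le\alpha,\qquad \|\Delta_k\|_2\le C\eta_n\rho_k .$$

**Proof.** The sequence $b_k=h_k\rho_k$ is geometric, so it lies between its first and last terms. By Assumption 4,
$$n^{-1/3}\le b_k\le Cn^{-1/(4\vee d)}.$$

Suppose only that $U_k\in\mathcal U$, as is the case for $U_1=I$. Lemmas A.1(ii) and A.2 give $\|\xi_k(U_k)\|_2\le Cz_n$. By Lemma A.1(i),
$$\frac{\|\Delta_k\|_2}{\rho_k}\le C\Big(b_k+\frac{z_n}{b_k\sqrt n}\Big)\le C\eta_n. \tag{A.6}$$
If $k<k(n)$, put $u=(\rho_{k+1}S_{k+1}^*)^{-1}B^*$ and $v=(\rho_{k+1}S_{k+1}^*)^{-1}(\widehat B_k-B^*)$. Then $\|u\|\le1$. Since $(S_{k+1}^*)^2\succeq(S_k^*)^2$, we also have $\|v\|\le\|\Delta_k\|_2/(a_\rho\rho_k)$, which is at most 1 for large $n$. Hence
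$$\|U_{k+1}-I\|=\|(u+v)(u+v)^\top-uu^\top\|\le3\|v\|\le\frac{3\|\Delta_k\|_2}{a_\rho\rho_k}\le C\eta_n. \tag{A.7}$$
The constants in (A.6) and (A.7) do not depend on $k$, because nothing about the earlier steps was used except $U_k\in\mathcal U$. As $\eta_n\to0$, we get $U_{k+1}\in\mathcal U$ for large $n$, and the lemma follows by induction. $\square$

### A.4. A matrix inequality

We use the theorem of Eckart and Young (1936) in the following form: $\widehat P_m$ minimizes $\|(I-\Pi)\widehat B\|_2$ over all orthogonal projectors $\Pi$ of rank at most $m$.

**Lemma A.4.** *Let $\widehat B=B^*+S\Delta$, where $S=(I+\rho^{-2}B^*B^{*\top})^{1/2}$ and $\tau=\|\Delta\|_2<\rho$. Put $x=\|R^*(I-\widehat P_m)\|_2$. Then*
$$\|\widehat R_m(I-\Pi^*)\|_2\le\tau,\qquad x\le\frac{2\tau}{1-\tau/\rho},\qquad \|\Pi^*-\widehat P_m\|_2\le\sqrt{2/\lambda_m}\;x .$$

**Proof.** Let $Q=I-\widehat P_m$, so that $x=\|QB^*\|_2$ by (2.1). The symmetric matrix $S$ acts as the identity on $\mathcal I^\perp$. Therefore
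$$\|Q\widehat B\|_2\le\|(I-\Pi^*)\widehat B\|_2=\|(I-\Pi^*)\Delta\|_2\le\tau .$$
The first claim follows, because $\widehat R_m^\top$ is $\widehat B$ times a matrix with orthonormal columns.

Next, $\|QS\|^2=\|QS^2Q\|\le1+x^2/\rho^2$. Thus
$$x\le\|Q\widehat B\|_2+\|QS\|\,\|\Delta\|_2\le\tau+(1+x/\rho)\tau,$$
which is the second claim.

Finally, $\operatorname{tr}\widehat P_m\le m$ and $\lambda_m\Pi^*\preceq B^*B^{*\top}$ give
$$\|\Pi^*-\widehat P_m\|_2^2\le2m-2\operatorname{tr}(\widehat P_m\Pi^*)=2\operatorname{tr}(Q\Pi^*)\le2x^2/\lambda_m.\qquad\square$$

### A.5. Proof of Theorems 4.1 and 4.2

Let $k=k(n)$, which is at least 2 for large $n$, and let $\tau=\|\Delta_k\|_2$. By (A.5) and Lemmas A.1(ii) and A.2, the event $\mathcal A\cap\{\|\xi_k(I)\|_2\le zH_1\}$ has the required probability. On this event, Lemmas A.1(ii), A.2 and A.3 give
$$\|\xi_k(U_k)-\xi_k(I)\|_2\le CH_1z_n\sqrt{\eta_n},\qquad \tau/\rho_k\le C\eta_n .$$
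We have $h_k\ge1$, $h_k\rho_k^2\le Cn^{-2/3}$ and $z\ge1$. So Lemma A.1(i) yields
$$\tau\le\frac{zH_1}{\sqrt n}\big(1+Cz_n\sqrt{\eta_n}\big).$$
Apply Lemma A.4 with $\rho=\rho_k$ and $\Delta=\Delta_k$. All three bounds follow, with $\varkappa_n$ defined by
$$(1-\varkappa_n)^{-1/2}=\frac{1+Cz_n\sqrt{\eta_n}}{1-C\eta_n}.$$
This sequence does not depend on $z$, and it tends to zero because $z_n\sqrt{\eta_n}\to0$. $\square$

## APPENDIX B

**Two facts on the design.** Neither fact is used in Appendix A.

### B.1. Proof of Theorem 4.3

Appendix A used only the average of the numbers $q_i$ in (A.4). For the finer remainder we bound each of them. Dalalyan, Juditsky and Spokoiny (2008) impose such a bound as a separate condition, with the constant $C_w$ of their assumption (A3). Near $I$, it is a consequence of Assumption 5.

Note that $C_V\ge1$, since $N_i$ is a diagonal entry of $V_i$. Put $s=\alpha/(12C_V)\le1/24$.

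**Lemma B.1.** *If $U\in\mathcal U$ and $\|U-I\|\le s$, then $q_i(U)\le C$ for all $i$ and $k$.*

**Proof.** Let $\theta\in(0,1]$ be the smallest zero of $K$. Fix $i$ and $k$, and let $\nu_\pm$ be the number of indices $j$ with $|Z_{ij}|^2\le(1\pm2s)\theta$. For $\|U-I\|\le s$,
$$\sum_j|K'_{ij}(U)|\le\nu_+\max|K'|,\qquad N_i(U)\ge\nu_-K\big((1-s)\theta\big).$$
It therefore suffices to prove $\nu_+\le C\nu_-$.

For a unit vector $v$, let $U_v=(1-4s)I+\alpha vv^\top$, which belongs to $\mathcal U$. If $K_{ij}(U_v)>0$ and $|Z_{ij}|^2>(1-2s)\theta$, then
$$\alpha(v^\top Z_{ij})^2\le\theta-(1-4s)(1-2s)\theta\le6s,$$
that is, $(v^\top Z_{ij})^2\le1/(2C_V)$. By Assumption 5,
$$\frac{N_i(U_v)}{C_V}\le\sum_j(v^\top Z_{ij})^2K_{ij}(U_v)\le\nu_-+\frac{N_i(U_v)}{2C_V}.$$
Hence $N_i(U_v)\le2C_V\nu_-$ for every $v$.

Now take $v$ uniformly distributed on the unit sphere. If $|Z_{ij}|^2\le(1+2s)\theta$ and $Z_{ij}=|Z_{ij}|e$ with $|e|=1$, then $Z_{ij}^\top U_vZ_{ij}\le\theta(1-2s+(v^\top e)^2)$. Averaging over $v$ gives
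$$\nu_+\,\mathbf E_vK\big(\theta(1-2s+v_1^2)\big)\le2C_V\nu_- .$$
The expectation is a positive constant, because $d\ge2$ and so $v_1^2<2s$ with positive probability. $\square$

To prove the theorem, sum (A.4) over $i$ alone and integrate along the segment from $I$ to $U$. By Lemma B.1, (A.1) and Assumption 5, each $c_j$ in (A.3) is at most $C\|U-I\|$. Thus
$$D_k(U,I)\le C\|U-I\|\qquad\text{if }\|U-I\|\le s .$$
Let $k=k(n)$. Since $n^{-1/3}\le b_{k-1}\le Cn^{-1/3}$, (A.6) and (A.7) give $\|U_k-I\|\le Cz_nn^{-1/6}$ on $\mathcal A$. By Lemma A.2,
$$\|\xi_k(U_k)-\xi_k(I)\|_2\le Cz_n^2n^{-1/6}.$$
Lemma A.1(i) now proves the theorem with $\xi^*=\xi_k(I)/h_k$. $\square$

### B.2. The other convention for the first step

Suppose that Assumption 5 is imposed with $S_1^*=(I+B^*B^{*\top})^{1/2}$. Then $U_1=(S_1^*)^{-2}\preceq I$ is nonrandom but may lie outside $\mathcal U$. We check (A.6) directly for $k=1$. Then (A.7) gives $U_2\in\mathcal U$, and the induction starts at $k=2$.

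Let $K_{ij}$, $V_i$ and $w_{ij}$ denote the values at $U_1$, and let $N_i^0=N_i(I)$. Since $K$ is nonincreasing, $V_i\succeq V_i(I)$. So $V_i$ is invertible, and
$$\sum_{j:K_{ij}>0}\frac{|w_{ij}|^2}{K_{ij}}=\operatorname{tr}V_i^{-1}\le\frac{(d+1)C_V}{N_i^0}.$$

Next, $\sum_iK_{ij}/N_i^0\le C$ for each $j$, by the following covering argument, familiar from Devroye and Wagner (1980) and Spiegelman and Sacks (1980). The points $Z_{ij}$ with $K_{ij}>0$ lie in a ball of radius $\|S_1^*\|\le C$. Divide this ball into a bounded number of cells of diameter at most $\delta$, where $\delta>0$ is fixed with $K(\delta^2)\ge1/2$. If a cell contains $p$ of the points, then $N_i^0\ge p/2$ for each of them, because $Z_{ii'}=Z_{ij}-Z_{i'j}$. So each cell contributes at most 2 to the sum.

By the Cauchy–Schwarz inequality, with the sums restricted to $K_{ij}>0$,
$$\sum_j\Big(\sum_i|w_{ij}|\Big)^2\le\sum_j\Big(\sum_i\frac{K_{ij}}{N_i^0}\Big)\Big(\sum_i\frac{N_i^0|w_{ij}|^2}{K_{ij}}\Big)\le Cn .$$
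It follows that $\mathbf E\|\xi_1(U_1)\|_2^2\le C$ and $\sum_{i,j}|w_{ij}|\le Cn$. Also $|r_{ij}|\le Ch_1^2$ whenever $K_{ij}>0$. Add $\xi_1(U_1)$ to the Gaussian vectors that define $\mathcal A$. On that event, (A.2) gives
$$\|\Delta_1\|_2\le C\Big(h_1+\frac{z_n}{h_1\sqrt n}\Big),$$
which is (A.6) for $k=1$. $\square$
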